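# When FastMDS Cannot Converge: Repulsion from Exact Embeddings and a Synchronous Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

StableMDS minimizes the stress of Weighted Multidimensional Scaling (WMDS) by moving one point at a time, and it never increases the loss. FastMDS accelerates it by comparing each point with only a random batch of $b$ of the $n$ points. FastMDS converges well in experiments but has no guarantee. We ask whether it is at least stable in the most favorable situation, where the distances are exact and the initial layout is arbitrarily close to the solution. The answer is no. For every $n\ge7$ and every $3\le b\le n-1$, with or without shuffling, we construct an open set of planar datasets on which FastMDS almost surely has no limit and its stress does not tend to zero. This holds from every initial layout that is neither exact nor collapsed to one point, for unit weights and for almost all other weights. Omitting even one point per iteration can therefore destroy convergence. The cause is the reuse of one batch throughout an in-place sweep. We prove that a synchronous variant with the same cost per iteration converges locally at a linear rate in every dimension.

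## 1 Introduction

Recovering coordinates from pairwise distances is a basic task in visualization, graph drawing, and localization. Given distances $d_{ij}$ and symmetric weights $w_{ij}>0$, WMDS seeks a layout $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]^\top\in\mathbb R^{n\times p}$ minimizing

$$S(\mathbf Y)=\sum_{i<j}w_{ij}\big(\|\mathbf y_i-\mathbf y_j\|-d_{ij}\big)^2 .$$

Fang et al. (2025) proposed two solvers. StableMDS costs $\mathcal O(n^2p)$ per iteration and is a descent method. FastMDS costs $\mathcal O(nbp)$, and its authors support its convergence by experiments.

When no layout has zero stress, a stochastic method with constant steps is expected to fluctuate. The informative test is therefore *exact data*, where $d_{ij}=\|\mathbf x_i-\mathbf x_j\|$ for some $\mathbf X\in\mathbb R^{n\times p}$. Every sampled gradient then vanishes at $\mathbf X$, and every FastMDS update is a descent step for its sampled loss. In comparable situations, constant-step stochastic methods converge linearly (Strohmer and Vershynin, 2009; Ma et al., 2018). We ask: **does an exact embedding attract FastMDS?**

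Our contributions are as follows:

- We prove that an exact embedding can repel FastMDS almost surely, at every batch size from $3$ to $n-1$ (Theorem 1). The failure survives small perturbations of the dataset, and a better initialization cannot cure it.
- We identify the cause: two points can exert unequal mean forces on each other. Synchronous updates restore the balance and give local linear convergence (Theorem 2).

## 2 Background & Related Work

### 2.1 Preliminaries

We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $(a)_k=a(a-1)\cdots(a-k+1)$. The oscillation of a vector is its largest entry minus its smallest. An antisymmetric array of the form $\xi_i-\xi_j$ is a *gradient*. A layout is *exact* if its stress is zero, and *collapsed* if all its points coincide.

Suppose that $\mathbf X$ affinely spans $\mathbb R^p$. Near $\mathbf X$, layouts modulo isometries form a manifold. Its tangent space $V$ is $\mathbb R^{np}$ modulo infinitesimal rigid motions. Put $\mathbf u_{ij}=(\mathbf x_i-\mathbf x_j)/d_{ij}$. We use the standard fact that $\mathbf u_{ij}^\top(\mathbf v_i-\mathbf v_j)=0$ for all $i\ne j$ exactly when $\mathbf v$ is an infinitesimal rigid motion.

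### 2.2 StableMDS and FastMDS

An iteration of FastMDS, or *sweep*, draws a uniform $b$-subset $B$ of the points. It visits all points in an order $\prec$. This is $1,\dots,n$ in the *ordered case* and a fresh uniform order in the *shuffled case*. Using current positions, it sets

$$\mathbf y_i\leftarrow\sum_j a_{ij}\left(\mathbf y_j+d_{ij}\frac{\mathbf y_i-\mathbf y_j}{\max(\epsilon_0,\|\mathbf y_i-\mathbf y_j\|)}\right),\qquad a_{ij}=\frac{w_{ij}1_{\{j\in B\setminus i\}}}{\sum_{k\in B\setminus i}w_{ik}},\tag{1}$$

where $\epsilon_0>0$ is a fixed safeguard. This is Algorithm 2 of Fang et al. (2025). Taking $b=n$ gives StableMDS, whose update is also the localized step of Gansner et al. (2004). We write $\mathbf Y^{(t)}$ for the layout after $t$ sweeps.

### 2.3 Stochastic Solvers and Instability

Rajawat and Kumar (2017) show that stochastic Stress Majorization tracks an averaged descent method as its step size tends to zero. The solver of Hangan et al. (2026) uses decaying steps and moves both members of a sampled pair. Analyses of stochastic cyclic block methods use small steps (Xu and Yin, 2015) or variance reduction (Cai et al., 2023). These results do not cover (1).

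The closest phenomenon known to us is in formation control. Mou et al. (2016) show that agents who disagree about a target distance can move forever. In our setting all distances agree, and the asymmetry comes from the algorithm.

Our proofs borrow three ideas: backward lineages from voter models (Holley and Liggett, 1975), the role of invariant subspaces in random matrix products (Furstenberg and Kifer, 1983), and escape from unstable equilibria through noise (Pemantle, 1990).

## 3 Methodology

We first reduce non-convergence to a one-dimensional calculation, and then state the two theorems. In Sections 3.1 and 3.2, $p=2$ and $3\le b\le n-1$, with $n\ge7$ in the shuffled case. Omitted proofs are in the Supplementary Materials.

### 3.1 Theoretical Foundation

The central observation is this: *a nearly collinear layout resists bending only weakly, and the mean forces of FastMDS are unbalanced enough to overcome that resistance.*

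For $\omega=(B,\prec)$, let $M_\omega:V\to V$ be the linearized sweep, composed of the steps

$$\mathbf v_i\leftarrow\mathbf v_i-\sum_j a_{ij}\mathbf u_{ij}\mathbf u_{ij}^\top(\mathbf v_i-\mathbf v_j).\tag{2}$$

If no three points are collinear, then $I-\sum_j a_{ij}\mathbf u_{ij}\mathbf u_{ij}^\top$ is positive definite, so $M_\omega$ is invertible. Call such an $\mathbf X$ *expanding* if, for some norm and some $T$,

$$\mathbb E\log\|M_{\omega_T}\cdots M_{\omega_1}v\|>0\quad\text{for every unit }v\in V.$$

This property is invariant under dilation. By compactness of the unit sphere, it is open in $\mathbf X$.

**Lemma 1 (Repulsion).** *Let $\mathbf X$ be expanding, with distinct distances that all exceed $\epsilon_0$. There is $c>0$ such that, from every non-exact start, $\limsup_t S(\mathbf Y^{(t)})\ge c$ almost surely. If the start is also not collapsed, then almost surely $\mathbf Y^{(t)}$ has no limit.*

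We seek expanding datasets of the form $\mathbf x_i=(s_i,\varepsilon s_i')$. In the ordered case, the $s_i$ are distinct. In the shuffled case, we make one exception: $s_3=s_4$ and $s_3'\ne s_4'$. That pair is *vertical*. All other pairs are *flat*, with slopes $m_{ij}=(s_i'-s_j')/(s_i-s_j)$.

Put $\mathbf v_i=(\varepsilon\xi_i,\eta_i)$, $h=\varepsilon^2$, and $g_{ij}(\eta)=m_{ij}(\eta_i-\eta_j)$. Then (2) becomes

$$\begin{aligned}
\xi_i&\leftarrow\xi_i-\sum_{j\text{ flat}}a_{ij}\frac{\xi_i-\xi_j+g_{ij}}{1+hm_{ij}^2},\\
\eta_i&\leftarrow\eta_i-h\sum_{j\text{ flat}}a_{ij}m_{ij}\frac{\xi_i-\xi_j+g_{ij}}{1+hm_{ij}^2}-\sum_{j\text{ vertical}}a_{ij}(\eta_i-\eta_j).
\end{aligned}\tag{3}$$

The rigid motions are spanned by $(\mathbf 1,0)$, $(0,\mathbf 1)$, and $(-s',s)$. Let $\zeta=\eta_3-\eta_4$ in the shuffled case and $\zeta=0$ in the ordered case. The *scalar sweep* is the first line of (3) with $h=0$ and an arbitrary fixed antisymmetric array $g$.

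**Lemma 2 (Slow Motion).** *The linear part $K_\omega$ of each scalar sweep contracts oscillation by a common factor $\theta<1$. Let $\bar M=\mathbb E M_\omega$, and let $\Pi_\varepsilon$ be its spectral projection for the eigenvalues tending to $1$. Then, for some operator $H=\Pi_0H\Pi_0$,*

$$\Pi_\varepsilon=\Pi_0+\mathcal O(h),\qquad(\bar M-I)\Pi_\varepsilon=hH+\mathcal O(\varepsilon^3).$$

*Moreover, $\Pi_0(\xi,\eta)$ depends only on $\eta$.*

By the contraction, each $g$ has a *stationary* vector $\xi^*(g)$, unique up to constants, whose coordinates all have the same expected displacement in one scalar sweep. Start a scalar sweep there and define the mean force

$$\rho_{ij}(g)=\mathbb E\big[a_{ij}(\xi_i-\xi_j+g_{ij})\big],$$

where $\xi$ is evaluated just before $i$ moves. This is linear in $g$ and rational in the weights.

The range of $\Pi_0$ consists of the vectors $(\xi^*(g(\eta)),\eta)$ with $\zeta=0$. By (3), $H$ acts there by

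$$(H\eta)_i=-\sum_j m_{ij}\,\rho_{ij}(g(\eta)).\tag{4}$$

The exception is the common coordinate $\eta_3=\eta_4$ of a vertical pair. Its value is the mean of a bounded linear combination of the terms $m_{ij}a_{ij}(\xi_i-\xi_j+g_{ij})$ with $i\in\{3,4\}$. These formulas annihilate $\mathbf 1$ and $s$, so we may compute nonzero eigenvalues without taking the quotient.

Let $G$ be the array with $G_{12}=-G_{21}=1$ and all other entries zero. Define

$$\Theta(g)=\rho_{12}(G)\rho_{21}(g)-\rho_{21}(G)\rho_{12}(g).$$

Equal and opposite forces, $\rho_{21}=-\rho_{12}$, would give $\Theta=0$.

**Proposition 1 (Unbalanced Forces).** *Take unit weights. In the ordered case, $\Theta(g)\neq0$ for some $g$ supported on the pairs between $\{1,2\}$ and $\{3,\dots,n\}$. In the shuffled case, $\Theta(g^*)\ne0$, where $g^*_{ij}=-g^*_{ji}=1$ on $\{1,2\}\times\{3,4\}$ and all other entries are zero.*

Placing points 1 and 2 close together turns this imbalance into an instability.

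**Proposition 2.** *For unit weights and for almost all weights, there are $s,s'$ such that $H$ has an eigenvalue with positive real part.*

*Proof.* Set $(s_1,s_1')=(\delta,\delta)$, $(s_2,s_2')=(0,0)$, and $(s_j,s_j')=(\sigma_j,\delta\sigma_j')$ for $j\ge3$. The $\sigma_j$ are nonzero and distinct, except for the vertical pair. Then $m_{12}=1$, and all other slopes are $\mathcal O(\delta)$. We have $g(e_1)=G+\mathcal O(\delta)$ and $g(e_1+e_2)=\delta g'+\mathcal O(\delta^2)$, where

$$g'_{1j}=(\sigma_j'-1)/\sigma_j,\qquad g'_{2j}=\sigma_j'/\sigma_j\qquad(j\ge3).$$

In the ordered case, these entries range over an open set. In the shuffled case, increasing $\sigma_3'$ and $\sigma_4'$ equally adds a multiple of $g^*$. By Proposition 1, we can therefore arrange $\Theta(g')\ne0$ for unit weights. By rationality, it is then nonzero for almost all weights.

By (4), an entry of $H$ carries one factor $\delta$ for each of its two indices that lies outside $\{1,2\}$. Hence every principal $2\times2$ minor is $\mathcal O(\delta^2)$, except the minor on $\{1,2\}$. Adding its first column to its second shows that this minor equals $\delta\Theta(g')+\mathcal O(\delta^2)$.

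For small $\delta$ of the appropriate sign, the sum of the minors is negative. This sum is a coefficient of the characteristic polynomial. A real monic polynomial whose roots all have nonpositive real parts has no negative coefficient. ∎

An unstable mean does not imply that typical trajectories are unstable. The next two lemmas close this gap. Call $\mathbf X$ *irreducible* if no three of its points are collinear and the products of the $M_\omega$ span all linear operators on $V$.

**Lemma 3.** *For unit weights, an irreducible dataset $\mathbf X^\circ$ exists.*

**Lemma 4.** *Suppose that $H$ has an eigenvalue with positive real part. Let $\mathbf X_\varepsilon=(s,\varepsilon s')+\varepsilon^6\mathbf Z$, where $\mathbf Z$ is fixed and $\mathbf X_1$ is irreducible. Then $\mathbf X_\varepsilon$ is expanding for all small $\varepsilon>0$.*

### 3.2 Non-Convergence of FastMDS

**Theorem 1.** *Let $p=2$ and $3\le b\le n-1$, with $n\ge7$ if the order is shuffled. For unit weights, and for Lebesgue-almost every choice of positive weights, there is a nonempty open set of datasets $\mathbf X\in\mathbb R^{n\times2}$ with the following property. There is $c(\mathbf X)>0$ such that FastMDS, run on the exact distances of $\mathbf X$ from any layout that is neither exact nor collapsed, almost surely has no limit and satisfies*

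$$\limsup_{t\to\infty}S(\mathbf Y^{(t)})\ge c(\mathbf X).$$

*Proof.* Irreducibility of $\mathbf X^\circ$ is certified by a nonzero determinant that is rational in the weights. It therefore holds for almost all weights. Take $s,s'$ from Proposition 2, and choose $\mathbf Z$ so that $\mathbf X_1=\mathbf X^\circ$. Lemma 4 gives an expanding dataset. After a dilation and a small perturbation, it satisfies the hypotheses of Lemma 1, which are open conditions. ∎

### 3.3 Synchronous FastMDS

The remedy is to delay all writes until the end of the iteration. For general weights, we also sample partners so that the mean forces are symmetric. Updating against random partners goes back to Chalmers (1996). Put $w_i=\sum_{j\ne i}w_{ij}$.

> **Algorithm 1: One iteration of Synchronous FastMDS**
>
> 1. For unit weights, draw one batch of size $b\ge3$ and define $a_{ij}$ as in (1). For general weights, let each $i$ draw $b\ge2$ independent partners with probabilities $w_{ij}/w_i$, and let $a_{ij}$ be the fraction equal to $j$.
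> 2. Evaluate the right side of (1) for every $i$ at the old layout.
> 3. Replace all positions at once.

Define the operator $(A\mathbf v)_i=\sum_j(w_{ij}/w_i)\mathbf u_{ij}\mathbf u_{ij}^\top(\mathbf v_i-\mathbf v_j)$. Let $\gamma$ be the minimum of $\lambda(1-\lambda/2)$ over its nonzero eigenvalues.

**Theorem 2.** *Let $n\ge3$, let $\mathbf X$ affinely span $\mathbb R^p$, and let all its distances exceed $\epsilon_0$. Then $\gamma>0$. For any $\gamma'\in(0,\gamma)$, with probability tending to one as $\mathbf Y^{(0)}\to\mathbf X$, Algorithm 1 converges to an exact layout and $S(\mathbf Y^{(t)})=\mathcal O((1-\gamma')^t)$.*

For unit weights and $n\ge4$, the eigenvalues of $A$ are at most $n/(n-1)$. Hence $\gamma\ge\lambda_{\min}/3$, where $\lambda_{\min}$ is the least nonzero eigenvalue. Stress Majorization has linearization $I-\frac{n-1}{n}A$, so it removes at most a fraction $2\lambda_{\min}$ of the squared error in its slowest mode. Three sampled points therefore attain its local rate up to a constant factor, at cost $\mathcal O(np)$ per iteration.

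**Table 1:** Behavior on exact data.

| | StableMDS | FastMDS | Algorithm 1 |
|---|---|---|---|
| Cost per iteration | $\mathcal O(n^2p)$ | $\mathcal O(nbp)$ | $\mathcal O(nbp)$* |
| In-place updates | Yes | Yes | No |
| Exact embedding | Stable, by descent | Can repel | Locally attracting |

*For general weights, after building sampling tables once in $\mathcal O(n^2)$ time.

## 4 Conclusion

We proved that FastMDS admits no general convergence guarantee, even locally on exact data, and that synchronous updates restore a local one. Our datasets are nearly collinear, and both the growth rate and $c(\mathbf X)$ may be very small. The theorem is therefore consistent with the experiments of Fang et al. (2025); we ran none of our own. It does not address $b\le2$, $p\ge3$, or weights that vary with the dataset, such as $d_{ij}^{-2}$.

## References

Cai, X., Song, C., Wright, S. J., and Diakonikolas, J. (2023). Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. *ICML*.

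Chalmers, M. (1996). A linear iteration time layout algorithm for visualising high-dimensional data. *IEEE Visualization*.

Fang, Z., Su, X., Tabuchi, T., Huang, J., and Kasai, H. (2025). StableMDS: A novel gradient descent-based method for stabilizing and accelerating weighted multidimensional scaling. *AISTATS*.

Furstenberg, H. and Kifer, Y. (1983). Random matrix products and measures on projective spaces. *Israel Journal of Mathematics*, 46.

Gansner, E., Koren, Y., and North, S. (2004). Graph drawing by stress majorization. *Graph Drawing*.

Hangan, D., Kobourov, S., and Miller, J. (2026). Multidimensional scaling by stochastic gradient descent. arXiv:2612.16898.

Holley, R. and Liggett, T. (1975). Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability*, 3.

Ma, S., Bassily, R., and Belkin, M. (2018). The power of interpolation. *ICML*.

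Mou, S., Belabbas, M.-A., Morse, A. S., Sun, Z., and Anderson, B. D. O. (2016). Undirected rigid formations are problematic. *IEEE Transactions on Automatic Control*, 61.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18.

Rajawat, K. and Kumar, S. (2017). Stochastic multidimensional scaling. arXiv:1612.07089.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15.

Xu, Y. and Yin, W. (2015). Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM Journal on Optimization*, 25.

# Supplementary Materials

## A Proof of Lemma 1

**Step 1: No finite-time arrival.** With the other points fixed, (1) is the gradient $\Gamma$ of a convex function of $\mathbf y_i$. Suppose that $\Gamma(\mathbf y)=\mathbf x$ produces an exact layout. Then $\Gamma(\mathbf x)=\mathbf x$, and the Hessian at $\mathbf x$ is positive definite. Convexity forces $\mathbf y=\mathbf x$. Thus non-exact layouts stay non-exact. Directly from (1), non-collapsed layouts stay non-collapsed.

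**Step 2: Escape.** Let $z\in V$ be a local coordinate modulo isometries, centered at $\mathbf X$. In a small ball $U$, the change of $\log\|z\|$ over $T$ sweeps is bounded, and its conditional mean exceeds a positive constant. If the process stayed in $U$ from some time on, the strong law for martingales would give $\log\|z\|\to\infty$ almost surely, which is impossible.

The process is therefore outside $U$ infinitely often. The stress is bounded away from zero there, because modulo isometries its sublevel sets are compact and $\mathbf X$ is its only zero.

**Step 3: No other limit.** Almost surely every $\omega$ occurs infinitely often. By continuity, a limit is then fixed by every sweep, and hence by every single update. The sets $B\setminus i$ include all sets of $b-1$ or $b$ other points. Subtracting the corresponding equations shows that each pair force vanishes, so $\|\mathbf y_i-\mathbf y_j\|\in\{0,d_{ij}\}$. Since the distances are distinct, the limit is exact or collapsed.

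Step 2 excludes the first possibility. When the diameter is below $\epsilon_0$, rearranging (1) expresses the old $\mathbf y_i$ as a convex combination of its new position and the other points. The positive diameter cannot then decrease, which excludes the second possibility. ∎

## B Proof of Lemma 2

The matrix $K_\omega$ is stochastic, so it suffices to find a positive column. Let $k$ be the last member of $B$ outside the vertical pair. Every point before $k$ puts positive weight on the old $\xi_k$, and every point after $k$ puts positive weight on the new $\xi_k$. If some member of $B$ precedes $k$, column $k$ is therefore positive. Otherwise $B=\{k,3,4\}$ with $k$ first, and column $3$ is positive.

At $h=0$, the matrix $\bar M$ is block triangular. Its $\xi$-block, taken modulo constants, has spectral radius at most $\theta$. A sweep changes $\eta$ only by moving the members of the vertical pair toward each other. This multiplies $\zeta$ by $k_\omega=(1-a_{34})(1-a_{43})\in[0,1]$, and $\mathbb Ek_\omega<1$.

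Thus the eigenvalue $1$ is semisimple, all others lie inside the unit disc, and $\Pi_0$ annihilates $\{\eta=0\}$. Write $\bar M=\bar M(0)+h\bar M'+\mathcal O(\varepsilon^3)$. The resolvent formula gives $\Pi_\varepsilon=\Pi_0+\mathcal O(h)$. Consequently $\Pi_\varepsilon(\bar M(0)-I)\Pi_\varepsilon=\mathcal O(h^2)$, and the expansion holds with $H=\Pi_0\bar M'\Pi_0$. ∎

## C Proof of Proposition 1

Let $r_{ij}=\xi_i-\xi_j+g_{ij}$ at the start of a scalar sweep, with $r_{34}=0$ for a vertical pair. Let $z_i$ be the decrease of $\xi_i$ during the sweep, and put $\bar z_i=\mathbb Ez_i$. Then

$$z_i=\sum_{j\text{ flat}}a_{ij}\big(r_{ij}+1_{\{j\prec i\}}z_j\big).\tag{5}$$

Stationarity means that all $\bar z_i$ agree. In that case $\rho_{ij}$ is the mean of the $j$th summand.

Unfolding (5), $\bar z_i$ is the expected sum of $r$ along the *lineage* from $i$, defined as follows. At a point $k$, draw $j$ with probability $a_{kj}$. If the pair is vertical, stop. Otherwise step to $j$, and continue only if $j\prec k$.

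Let $q_k=(b)_k/(n)_k$ for $k\le b$ and $q_k=0$ otherwise. Set

$$\alpha_k=\frac{(b-1)q_k+q_{k+1}}{b(b-1)^k},\qquad\beta_k=\frac{q_{k+1}-q_{k+2}}{b(b-1)^{k+1}},\qquad\tilde\beta_k=\beta_k+\beta_{k-1}.$$

Consider distinct points $i_0,\dots,i_k$. Conditioning on whether $i_0\in B$ gives $\mathbb E[a_{i_0i_1}\cdots a_{i_{k-1}i_k}]=\alpha_k$. In the same way, with one further factor $a_{i_kj}$, the mean is

$$\alpha_{k+1}+\begin{cases}0&\text{if }j\text{ is new},\\ \beta_k&\text{if }j=i_0,\\ \tilde\beta_k&\text{if }j=i_l,\ 0<l<k.\end{cases}\tag{6}$$

We have $\alpha_1=1/(n-1)>\alpha_2>0$ and $\beta_k\ge0$. The assumption $3\le b\le n-1$ gives $\beta_2>0$.

### Case 1: Ordered sweeps

We first show that $\rho_{12}$ and $\rho_{21}$ are linearly independent on arrays $g$ supported on pairs meeting $\{1,2\}$. By (5) and (6),

$$\rho_{12}=\alpha_1r_{12},\qquad\rho_{21}=(\beta_1-\alpha_1)r_{12}+(\alpha_2/\alpha_1)\bar z_1 .$$

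Let $\mathcal R$ be the span of these arrays and the gradients. Suppose that $cr_{12}+c'\bar z_1$ vanishes on the stationary arrays in $\mathcal R$. Then $cr_{12}+\sum_i\pi_i\bar z_i$ vanishes on all of $\mathcal R$, for some $\pi$ with $\sum_i\pi_i=c'$.

Weight the lineage from $i$ by $\pi_i$. Testing the last identity on single pairs shows that the steps $a\to j$ and $j\to a$ have equal total weight, for $a\in\{1,2\}$ and $j\ge3$. By (6), this reads

$$f_j=f_a+X_{aj}.\tag{7}$$

Here $f_i$ sums $\pi_{i_0}\alpha_{k+1}$ over all paths $i_0>\dots>i_k=i$ with $k\ge0$. The term $X_{aj}$ sums over the descending paths that end at $a$ and contain $j$. Such a path has weight $\pi_{i_0}\beta_k$ if $i_0=j$, and $\pi_{i_0}\tilde\beta_k$ otherwise.

Let $x_a(j)$ be the sum of $\beta_k$ over descending paths from $j$ to $a$, where $k$ is the number of steps. Paths to $1$ that avoid $2$ correspond to paths to $2$, so

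$$x_1(j)-x_2(j)\ge\beta_2>0.\tag{8}$$

Each path from $n-1$ yields two paths from $n$, by prepending $n$ or by replacing $n-1$ with $n$. Therefore

$$X_{an}=\pi_nx_a(n),\qquad X_{a,n-1}=\pi_{n-1}x_a(n-1)+X_{an}.$$

Now (7) gives $f_{n-1}-f_n=\pi_{n-1}x_a(n-1)$ for both values of $a$. By (8), $\pi_{n-1}=0$. Then $\pi_n\alpha_2=f_{n-1}=f_n=\pi_n\alpha_1$, so $\pi_n=0$, and (7) gives $f_1=f_2=0$.

If $j\ge3$ were the largest index with $\pi_j\ne0$, then (7) would give $\pi_jx_1(j)=\pi_jx_2(j)$, contradicting (8). Finally, $f_2=f_1=0$ gives $\pi_2=\pi_1=0$. Hence $c=c'=0$, which proves independence.

Suppose that the proposition fails. Since $\Theta(G)=0$, independence forces $\rho_{12}(G)=\rho_{21}(G)=0$. For $g=G$, we then have $\bar z_a=\alpha_1\sum_{j\ge3}(\xi_a-\xi_j)$ for $a=1,2$. Stationarity gives $\xi_1=\xi_2$, so $\rho_{12}(G)=\alpha_1\neq0$, a contradiction.

### Case 2: Shuffled sweeps

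Symmetry between points 1 and 2 gives $\Theta(g^*)=2\rho_{12}(G)\rho_{12}(g^*)$. We show that neither factor vanishes.

**Step 1: The first factor.** For $g=G$, symmetry gives $\bar z=0$ and $\xi^*=c(e_1-e_2)$. Thus $r_{12}=u:=1+2c$, and $r_{1j}=-r_{2j}=c$ for $j\ge3$. The lineage from $1$ stops after its first step with probability $1/2$, whichever point it draws.

- Given that the first draw is $2$, the expected sum is $A_1u+A_2c$, with $A_1\ge1/2$ and $-1\le A_2\le0$. Indeed, a continuation adds $-u$, $0$, $-c$, or $-2c$.
- Given that it is not $2$, the sum is $0$, $c$, $2c$, or $2c-u$, and it is $c$ if the lineage stops at once. The expected sum is therefore $-qu+A_3c$, with $q\ge0$ and $A_3\ge1/2+2q$.

If $\rho_{12}(G)=0$, both expected sums vanish, because $\bar z_1=0$. Their determinant is $A_1A_3+A_2q\ge1/4$. Hence $u=c=0$, contradicting $u=1+2c$.

**Step 2: Decomposing $g^*$.** Let $O=\{1,\dots,n\}\setminus\{3,4\}$ and $\nu=n-2$. Define $\phi=1$ on $\{1,2\}$, $\phi=0$ on $\{3,4\}$, and $\phi=-2/(\nu-2)$ elsewhere. Let $r^{\rm g}$ be the gradient of $\phi$. Define an antisymmetric array by

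$$r^{\rm c}_{ij}=-2(\phi_i-\phi_j),\qquad r^{\rm c}_{i3}=r^{\rm c}_{i4}=\nu\phi_i\qquad(i,j\in O).$$

Its row sums vanish. Modulo gradients, it is a nonzero multiple of $g^*$.

Both arrays make sense for any zero-sum $\phi$ on $O$, and their construction commutes with permutations of $O$. Their vectors $\bar z$ are therefore $Z_{\rm g}\phi$ and $Z_{\rm c}\phi$ for some scalars $Z_{\rm g},Z_{\rm c}$. Let $R_{\rm g},R_{\rm c}$ be the corresponding means of the $(1,2)$ summand in (5).

We will show that $Z_{\rm g},Z_{\rm c}>0$ and

$$R_{\rm g}/Z_{\rm g}<1/6<R_{\rm c}/Z_{\rm c}.\tag{9}$$

The array $r^{\rm c}-(Z_{\rm c}/Z_{\rm g})r^{\rm g}$ is then stationary and has $\rho_{12}>0$, which completes the proof.

**Step 3: The gradient part.** The sum along a lineage telescopes. By symmetry, $1-Z_{\rm g}$ is at most the probability that the lineage from $1$ returns to $1$. That probability is at most

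$$\frac{b}{n(b-1)}\sum_{k\ge1}\frac1{(k+1)!}<\frac{1.08}{n}.$$

Also $r^{\rm g}_{12}=0$, and $z_2$ is at most the oscillation $(n-2)/(n-4)$ of $\phi$. For $n\ge7$, it follows that

$$\frac{R_{\rm g}}{Z_{\rm g}}\le\frac{n-2}{2(n-1)(n-4)(1-1.08/n)}<\frac16 .$$

**Step 4: The remaining part.** A path of $k+1$ distinct points is descending with probability $1/(k+1)!$. By (6) and the zero row sums, $Z_{\rm c}$ is the sum of

$$\frac1{(k+1)!}\Big[\beta_kr^{\rm c}_{i_ki_0}+\tilde\beta_k\sum_{0<l<k}r^{\rm c}_{i_ki_l}\Big]$$

over paths of distinct points, with $i_0=1$ and $k\ge1$, in which 3 and 4 are not consecutive. For $R_{\rm c}$, we also require $i_1=2$.

Without the restriction on 3 and 4, both sums vanish, by antisymmetry, the zero row sums, and $r^{\rm c}_{12}=0$. We may therefore take minus the sums over paths in which 3 and 4 are consecutive. Fixing the position of that pair and averaging over the other points gives:

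| | $Z_{\rm c}$, $k\ge2$ | $R_{\rm c}$, $k\ge3$ |
|---|---|---|
| Paths per position | $2(\nu-1)_{k-2}$ | $2(\nu-2)_{k-3}$ |
| Mean bracket, pair last | $-\nu\beta_k+\frac{(k-2)\nu}{\nu-1}\tilde\beta_k$ | $-\nu(\beta_k+\tilde\beta_k)+\frac{2(k-3)\nu}{\nu-2}\tilde\beta_k$ |
| Number of other positions | $k-2$ | $k-3$ |
| Mean bracket at each | $-\frac{2\nu}{\nu-1}\beta_{k-1}$ | $-\frac{2\nu}{\nu-2}\beta_{k-1}$ |

Put $c_k=\beta_k(\nu-2)_{k-2}/(k+2)!$. Summing and shifting indices yields

$$Z_{\rm c}=2\nu\sum_{k\ge2}(2k+1)c_k,$$

$$R_{\rm c}=2\nu\sum_{k\ge3}\frac{(\nu-2)_{k-3}}{(k+1)!}\Big(\beta_{k-1}+\frac{2(\nu+1-k)}{\nu-2}\beta_k\Big)\ge2\nu\sum_{k\ge2}c_k.$$

Here $c_2>0$. Whenever $c_{k+1}\ne0$, we have $c_{k+1}/c_k=(b-k-1)/((b-1)(k+3))\le1/5$. Thus $\sum_k(k-2)c_k\le5c_2/16$, and $Z_{\rm c}/R_{\rm c}\le5+5/8<6$. This proves (9). ∎

## D Proof of Lemma 3

It suffices to use the ordered sweeps $M_B$, since they also occur under shuffling. Take distinct $s_i$ and $\mathbf x_i=(s_i,\varepsilon s_i^2)$, so that no three points are collinear and $m_{ij}=s_i+s_j$.

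Burnside's theorem states that complex matrices with no common nontrivial invariant subspace generate the full matrix algebra. Suppose, then, that such subspaces $L_\varepsilon$ exist for arbitrarily small $\varepsilon$. Along a subsequence they converge to a nonzero proper subspace $L$.

Lemma 2 applies to each fixed $B$ in place of the mean, and gives operators $\Pi_B(\varepsilon)$, $\Pi_B=\Pi_B(0)$, and $H_B$. The limit $L$ is invariant under $M_B(0)$, $\Pi_B$, and $H_B$. Let $L'$ be its image in the $\eta$-space $\mathbb C^n/\operatorname{span}(\mathbf 1,s)$, and let $\hat e_i$ be the class of $e_i$ there.

**Step 1: $L'$ is zero or everything.** Let bars denote averages over $B$. The stationary vector is

$$\xi_i^B=-\frac1b\sum_{j\in B}g_{ij}=-s_i\eta_i-\bar s\eta_i+\bar\eta s_i+\text{const}.$$

Its residuals are $(s_j-\bar s)(\eta_i-\bar\eta)-(s_i-\bar s)(\eta_j-\bar\eta)$. Let $\eta^B$ be the least-squares affine fit of $\eta$ against $s$ on $B$. Then (4) gives

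$$(H_B\eta)_i=-\frac{\sum_{j\in B}(s_j-\bar s)^2}{|B\setminus i|}\,(\eta_i-\eta^B_i).$$

Thus $H_B$ has exactly two eigenspaces: $U_B=\operatorname{span}\{\hat e_i:i\notin B\}$ and its orthogonal complement. It is self-adjoint, so the orthogonal projection onto $L'$ commutes with it and preserves $U_B$.

Any $n-2$ of the $\hat e_i$ are independent, and $1\le n-b\le n-3$. Hence $\bigcap_{B\not\ni i}U_B=\mathbb C\hat e_i$, and each $\hat e_i$ is an eigenvector of the projection. Any $n-1$ of them satisfy a relation with no zero coefficient, so all the eigenvalues agree.

**Step 2: $L'$ is not everything.** Otherwise, $L$ contains $(\xi^B-\xi^{B'},0)$ for every $\eta$. Let $B$ and $B'$ differ by exchanging $j$ and $k$. If $\eta_j=\eta_k$, this difference is a nonzero multiple of $\eta$, modulo constants. Varying $j$ and $k$ shows that $L$ contains $\{\eta=0\}$. Then $L$ is the whole space, a contradiction.

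**Step 3: If $L'=0$, then $(e_1,0)\in L$.** Regard $L$ as a $K_B$-invariant space of vectors $\xi$ modulo constants. For any $(b-1)$-set $J\subseteq\{3,\dots,n\}$, direct comparison gives

$$(K_{J\cup\{2\}}-K_{J\cup\{1\}})\xi=b^{-1}\big(\xi_2-\operatorname{mean}_J\xi\big)e_1.$$

If $e_1\notin L$, then $\xi_2=\operatorname{mean}_J\xi$ throughout $L$.

Take $\xi\in L$ and iterate $K_{J\cup\{2\}}$. List the initial and successive values on $J\cup\{2\}$ as $u_1,u_2,\dots$. Each $u_k$ with $k>b$ is the mean of its $b-1$ predecessors, and the constraint says that $u_{1+kb}$ is constant in $k\ge0$.

The characteristic polynomial of this recurrence, multiplied by $z-1$, is $(b-1)z^b-bz^{b-1}+1$. Differentiation shows that the roots of the recurrence are simple. They are nonzero, and their $b$th powers are distinct, because $z^b$ determines $z^{b-1}$ and hence $z$. Therefore only the root $1$ contributes, and $u$ is constant.

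Varying $J$ gives $\xi_2=\dots=\xi_n$. Thus $0\neq L\subseteq\mathbb Ce_1$, contradicting $e_1\notin L$.

**Step 4: $L'$ is not zero.** Otherwise, the restriction of $\Pi_B(\varepsilon)$ to $L_\varepsilon$ is a projection tending to zero, so it vanishes for small $\varepsilon$. Every $v\in L_\varepsilon$ then has $\eta$-part $\mathcal O(h)\|v\|$.

Choose $v_\varepsilon\in L_\varepsilon$ tending to $(e_1,0)$. Since $K_Be_1=0$, the vector $(M_B-M_{B'})v_\varepsilon\in L_\varepsilon$ tends to zero, so its $\eta$-part is $o(h)$. By (3), however, that part equals

$$-h\big(\operatorname{mean}_{B\setminus1}s-\operatorname{mean}_{B'\setminus1}s\big)\hat e_1+o(h).$$

Batches with different means give a contradiction. ∎

## E Proof of Lemma 4

Identify $V$ with $\{(\xi,\eta):\xi\perp\mathbf 1,\ \eta\perp\mathbf 1,s\}$. The matrices $M_\omega$ are rational in $\varepsilon$. The term $\varepsilon^6\mathbf Z$ changes them by $\mathcal O(\varepsilon^3)$, so Lemma 2 holds with the same $H$.

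The determinants certifying irreducibility are rational in $\varepsilon$ and nonzero near $\varepsilon=1$. For small $\varepsilon>0$, they are therefore bounded below in modulus by a power of $\varepsilon$. In particular, no three points are collinear, and $\|M_\omega^{-1}\|\le\varepsilon^{-K}$ for some $K$. Expanding rank-one matrices in a basis of products also gives

$$\max_{\Phi}|\psi^*\Phi v|\ge\varepsilon^K\quad\text{for all complex unit }\psi,v,\tag{10}$$

where $\Phi$ ranges over products of bounded length.

At $\varepsilon=0$, all products are uniformly bounded, by Lemma 2 and (3). Products of $t$ factors at small $\varepsilon$ therefore have norm at most $Ce^{Cht}$. Call a probability *negligible* if it is $\mathcal O(\varepsilon^k)$ for every $k$, uniformly in the initial vector.

**Step 1: One block.** Fix $\tau>0$, and put $T=\lfloor\tau/h\rfloor$ and $t_0=\lceil\varepsilon^{-1/2}\rceil$. Let $v_{t+1}=M_{\omega_{t+1}}v_t$ with $\|v_0\|=1$. Constants $C$ do not depend on $\tau$, while constants $C_\tau$ may.

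In the shuffled case, $\zeta_{t+1}=k_{\omega_{t+1}}\zeta_t+\mathcal O(h\|v_t\|)$. By Markov's inequality, except with negligible probability, every product of $t_0$ consecutive factors $k_\omega$ in the block is at most $h$. Thus, in both cases,

$$|\zeta_t|\le C_\tau\varepsilon^{3/2}\qquad(t_0\le t\le T).\tag{11}$$

Next, write

$$\Pi_\varepsilon v_{t+1}=\bar M\Pi_\varepsilon v_t+\Pi_\varepsilon(M_{\omega_{t+1}}-\bar M)v_t.$$

The last term is a martingale difference. Its size is at most $C(|\zeta_t|+h\|v_t\|)$, because $\Pi_0$ sees only $\eta$. Unroll the recursion from $t_0$ to $T$, discarding the increments at times when (11) fails. The squared bounds sum to at most $C_\tau\varepsilon$. Azuma's inequality bounds the accumulated noise by $\varepsilon^{1/4}$, except with negligible probability. Lemma 2 now gives

$$\Pi_0v_T=e^{\tau H}w+o(1),\qquad\|w\|\le C,\qquad\|w-\Pi_0v_0\|\le C|\zeta_0|+o(1),\tag{12}$$

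where $w=\Pi_0v_{t_0}$. The bounds on $w$ follow by comparing the first $t_0$ sweeps with those at $\varepsilon=0$, under which $\eta$ moves by $\mathcal O(|\zeta_0|)$.

Apply the same comparison to the last $t_0$ sweeps. During them $\eta$ changes by $o(1)$, while the contribution of the earlier $\xi$ is contracted by $\theta^{t_0}$. Since $\|\eta\|\le C(\|\Pi_0v\|+|\zeta|)$, we obtain

$$\|v_T\|\le C\|\Pi_0v_T\|+o(1).\tag{13}$$

Call the block *good* if (11)–(13) hold.

**Step 2: An expanding cone.** Let $\kappa>0$ be the largest real part in the spectrum of $H$, and let $P=P\Pi_0$ be the spectral projection for the eigenvalues with that real part. Choose $0<\kappa_1<\kappa_2<\kappa$ so that all other real parts are below $\kappa_1$.

By (12) and (13), there is $C_1\ge1$, independent of $\tau$, such that good blocks satisfy

$$\|v_T\|\le C_1\|Pv_T\|+C_1e^{\kappa_1\tau}.$$

Put $\Lambda=2C_1e^{\kappa_1\tau}$ and

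$$\mathcal C=\{v\neq0:\ \|v\|\le2C_1\|Pv\|,\ |\zeta|\le\varepsilon\|v\|\}.$$

A good block that multiplies the norm by at least $\Lambda$ ends in $\mathcal C$. A good block that starts in $\mathcal C$ has $\|v_T\|\ge e^{\kappa_2\tau}/C-o(1)$, by (12). Fix $\tau$ so large that this exceeds $\Lambda$ and that $e^{\kappa_2\tau}\ge2\Lambda$. Good blocks then preserve $\mathcal C$ and expand its vectors by at least $\Lambda$.

**Step 3: Entering the cone.** By Lemma 2, $\bar M$ has an eigenvalue $\lambda$ with $|\lambda|^T\ge2\Lambda$. For a unit left eigenvector $\psi$, the process $|\psi^*v_t|/|\lambda|^t$ is a submartingale. Together with (10), this gives

$$\mathbb E\|v_{kT}\|\ge\varepsilon^K(2\Lambda)^k/C\qquad(k\ge1).$$

For some $k_0=\mathcal O(\log(1/\varepsilon))$, the right side is at least $2\Lambda^{k_0}$. Deterministically, $\|v_{k_0T}\|\le\varepsilon^{-K'}$ for a constant $K'$. Hence $\|v_{k_0T}\|>\Lambda^{k_0}$ with probability at least $\varepsilon^{K'}$.

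On that event, some block expands by more than $\Lambda$. So, from any vector, the process enters $\mathcal C$ within $k_0$ blocks with probability at least $\varepsilon^{K'}/2$.

**Step 4: Conclusion.** By the Markov property, entry occurs within $k_1=k_0\lceil\varepsilon^{-K'-1}\rceil$ blocks, except with negligible probability. Run $k_2=k_1\lceil\varepsilon^{-3}\rceil$ blocks. Except with negligible probability, all of them are good, and

$$\log\|v_{k_2T}\|\ge(k_2-k_1)\log\Lambda-k_1TK\log(1/\varepsilon)\ge1.$$

On the exceptional event, the logarithm is at least $-k_2TK\log(1/\varepsilon)$, which is polynomially bounded in $1/\varepsilon$. Its expectation is therefore positive for small $\varepsilon$, uniformly in $v_0$. ∎

## F Proof of Theorem 2

Use the inner product with $\|\mathbf v\|_w^2=\sum_iw_i\|\mathbf v_i\|^2$, and put $F_{ij}=\mathbf u_{ij}\mathbf u_{ij}^\top(\mathbf v_i-\mathbf v_j)$. The operator $A$ is self-adjoint, and

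$$\langle\mathbf v,A\mathbf v\rangle_w=\sum_{i<j}w_{ij}\|F_{ij}\|^2\le2\|\mathbf v\|_w^2.$$

Equality requires $\mathbf v_i=-\mathbf v_j$ for all pairs, which forces $\mathbf v=0$ when $n\ge3$. The eigenvalues thus lie in $[0,2)$, and $\gamma>0$. The kernel of $A$ consists of the infinitesimal rigid motions.

The linearized iteration is $\mathbf v_i^+=\mathbf v_i-f_i$, where $f_i=\sum_ja_{ij}F_{ij}$. In both sampling schemes, conditionally on the sample size, $f_i$ is an unbiased sample mean of at least two terms. Therefore $\mathbb Ef_i=(A\mathbf v)_i$ and

$$\mathbb E\|f_i\|^2\le\frac12\|(A\mathbf v)_i\|^2+\frac12\sum_j\frac{w_{ij}}{w_i}\|F_{ij}\|^2.$$

For $\mathbf v\perp\ker A$, summing with weights $w_i$ gives

$$\mathbb E\|\mathbf v^+\|_w^2\le\|\mathbf v\|_w^2-\langle\mathbf v,(A-\tfrac12A^2)\mathbf v\rangle_w\le(1-\gamma)\|\mathbf v\|_w^2.$$

Choose $\gamma''\in(\gamma',\gamma)$, and let $z_t\in V$ be local coordinates with the quotient norm. The nonlinear remainder is quadratic. So, for a small radius $R$, the process $(1-\gamma'')^{-t}\|z_t\|^2$, stopped on leaving the ball of radius $R$, is a nonnegative supermartingale.

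The exit probability is at most $\|z_0\|^2/R^2$. When there is no exit, supermartingale convergence gives $S(\mathbf Y^{(t)})=\mathcal O(\|z_t\|^2)=\mathcal O((1-\gamma')^t)$ almost surely. Each step has size $\mathcal O(\sqrt{S(\mathbf Y^{(t)})})$, so the steps are summable and the layouts converge. ∎
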